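# Robust Consensus with a Network-Independent Gain: Edge Switching for Labeled Lipschitz Agents with a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical, fully actuated agents whose unknown dynamics has Lipschitz constant $\eta$, coupled over an unknown quasi-strongly connected digraph. Each agent knows its own label, reads a common clock and measures its edge states. There is no communication channel. At each instant an agent either applies no input or applies a fixed gain $k$ to one edge. For every $k>\eta$, one deterministic protocol achieves robust consensus on all such digraphs, of every size $N$. Given a bound $\xi$ on disturbances and measurement errors, the disagreement is ultimately at most $C_N\xi$, and it decays exponentially if $\xi=0$. The threshold $k>\eta$ is sharp, and measurement delays are tolerated up to a margin independent of the network. For $k>2\eta$ we obtain $C_N\le\exp(cN^8)$. If in addition a bound on $N$ is known, a periodic protocol gives exponential input-to-state stability without knowledge of $\xi$. An overshoot exponential in $N$ is unavoidable with bounded nonnegative weights. In dimension at least two, no uniformly Lipschitz static law works on all these digraphs.

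## 1. Introduction

Agents with unstable or chaotic dynamics drift apart unless their coupling is strong enough. A basic question in distributed coordination is therefore how much gain consensus requires. The answer limits the size of a network, because delays restrict the gain that an agent can use.

The edge agreement framework studies consensus through the differences between neighboring states [1, 2]. Zeng, Wang and Zheng [3] combined the edge Laplacian of a digraph with input-to-state stability (ISS) to treat Lipschitz agents under bounded disturbances. In their strongly connected design, each edge input depends only on the Lipschitz constant, the disturbance bound and the adjacent edges. The agent inputs, however, are computed through a pseudoinverse of the incidence matrix, which requires the whole graph and, in general, remote edge states. This raises the question of whether a network-independent gain is possible with local information alone. They also name delays and switching topologies as further targets.

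For static distributed protocols, the known gain conditions involve the connectivity of the graph [4, 5] or a global small-gain test [6]. For example, the agents $\dot x_i=\eta x_i+\mu_i$ on a directed ring need a common linear gain with $k(1-\cos(2\pi/N))>\eta$, so $k$ grows like $N^2$. Related limits on network size appear in [7, 8].

Adaptive protocols [9, 10, 11] and edge-wise funnel coupling [12] remove the need to know the graph. They do so by letting the gains increase, with no bound that is uniform over networks. The adaptive design in [13] assumes that a spanning tree is known. To our knowledge, no earlier protocol synchronizes Lipschitz agents on all quasi-strongly connected digraphs from edge measurements with one bounded gain.

This paper gives such a protocol for labeled agents with a common clock. There are three contributions.

First, for $k>2\eta$ and a known bound $M\ge N$, the agents can find a spanning tree by observing the effect of their own diffusive inputs. The search takes time $O(M^8)$, and it can fail only in parts of the network whose disagreement is already bounded in terms of the perturbations. This yields exponential ISS with constant $\exp(cM^8)$ and a delay margin independent of $M$ (Theorem 1). It also covers slowly switching graphs (Corollary 1).

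Second, a local supervisor removes the size bound when a disturbance bound is given, as it is in [3]. The resulting protocol works for every $k>\eta$, although its constant is doubly exponential when $k\le2\eta$ (Theorem 2).

Third, we show that the threshold $k>\eta$ and an exponential overshoot are necessary for bounded nonnegative weights, and that uniformly Lipschitz static laws fail in dimension at least two (Propositions 1 and 2).

Several ideas are borrowed. Signalling through the plant is classical in decentralized control [14], and communication by motion is used for mobile robots [15]. Our one-bit rounds resemble the beeping model [16], and the waves adapt the folklore search for a "mother vertex". Switching through a prescribed list of controllers goes back to [17, 18]. The difficulty here is that an agent can move only in proportion to its edge errors, while the unknown dynamics can mask that motion.

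Section 2 gives the model and a preliminary estimate. Section 3 develops the signalling procedure. Section 4 proves the main results, Section 5 gives two examples that establish the limitations, and Section 6 concludes.

## 2. Basic Concepts and Preliminary Results

### 2.1 Graph and Protocol

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$, $N\ge2$, without loops. An edge $(i,j)$ means that agent $i$ measures its state relative to the neighbor $j\in N_i$. Each agent numbers its edges arbitrarily as *ports* $1,\dots,|N_i|$. It does not know the labels of its neighbors.

Let $\mathcal A_i$ consist of $i$ and all nodes reachable from $i$. The digraph is *quasi-strongly connected* if some node belongs to every $\mathcal A_i$, that is, if the information flow has a spanning tree. Exactly one strongly connected component then has no outgoing edge. We call it the *root component*.

The agents obey
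$$\dot x_i=f(t,x_i)+w_i+\mu_i,\qquad x_i\in\mathbb R^n. \tag{1}$$

**Assumption 1.** The function $f$ is continuous, and $|f(t,x)-f(t,x')|\le\eta|x-x'|$ in the Euclidean norm. The protocol knows $\eta>0$ but not $f$.

Put $z_{ij}=x_i-x_j$. Agent $i$ measures
$$y_{ij}(t)=z_{ij}(t-\tau_{ij}(t))+v_{ij}(t),\qquad j\in N_i,\quad 0\le\tau_{ij}(t)\le\tau. \tag{2}$$
The unknown functions $w_i,v_{ij},\tau_{ij}$ are piecewise continuous and right-continuous. The initial state is a continuous function on $[-\tau,0]$. Write $\omega(t)$ for the largest of all $|w_i(t)|$ and $|v_{ij}(t)|$.

**Definition 1 (Fixed-gain protocol).** At each instant, agent $i$ is either *idle* or *follows* one neighbor $j$:
$$\mu_i=0\qquad\text{or}\qquad \mu_i=-k\,y_{ij}. \tag{3}$$
The choice is piecewise constant. It is determined by the label $i$, the time $t$ and the measurements of agent $i$ up to $t$.

Without delays and measurement errors, (3) is the usual consensus law with edge weights in $\{0,k\}$.

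Define
$$D_i(t)=\max_{s\in[t-\tau,t]}\ \max_{g,l\in\mathcal A_i}|z_{gl}(s)|,$$
and let $D(t)$ be the same maximum over all pairs of agents. Set $\sigma=\eta+2k+2$. If $\omega\le\bar\omega$ on $[s,t]$, any inputs (3) give $|\dot z_{gl}|\le\sigma(D_i+\bar\omega)$ for $g,l\in\mathcal A_i$. Hence
$$D_i(t)+\bar\omega\le e^{\sigma(t-s)}\big(D_i(s)+\bar\omega\big), \tag{4}$$
and the same holds for $D$. In particular, there is no finite escape.

### 2.2 ISS of Edges and Trees

Fix $k>\eta$ and $0<\lambda<k-\eta$. Choose $\kappa\in(\lambda,k-\eta)$, with $\kappa>\eta$ if $k>2\eta$. The constants $c,C$, and those in $O(\cdot)$, depend only on $\eta,k,\lambda$. Their values may change between occurrences.

An *envelope* is a positive nonincreasing function $\psi$ such that $e^{\kappa t}\psi(t)$ is nondecreasing. The following lemma extends to $\psi=0$ by taking limits.

**Lemma 1.** There is $\tau_0>0$, depending only on $\eta,k,\lambda$, with the following property. Let $\tau\le\tau_0$, and let $\psi$ be an envelope with $\omega\le\psi$ on $[t_0,t_1]$.

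(i) Suppose that $i$ follows $j$ and $|\mu_j|\le\psi$ on $[t_0,t_1]$, and that $|z_{ij}|\le\psi(t_0)$ on $[t_0-\tau,t_0]$. Then $|z_{ij}|,|\mu_i|\le C\psi$ on $[t_0,t_1]$.

(ii) Let $Q$ be a set of agents with $|\mu_j|,|z_{jl}|\le\psi$ on $[t_0,t_1]$ for $j,l\in Q$. Suppose that every other agent follows a fixed neighbor, and that these choices lead into $Q$. If $D(t_0)\le\psi(t_0)$, then $D\le C^N\psi$ on $[t_0,t_1]$.

*Proof.* (i) Take $\tau\le1$ and extend $\psi$ as a constant before $t_0$. Put $z=z_{ij}$, and let $Z$ be the supremum of $|z|/\psi$ on $[t_0-\tau,t_1]$. Gronwall's inequality gives $|z|\le C\psi$ up to time $t_0+\tau$.

On $[t_0,t_1]$ we have $|\dot z|\le C(Z+1)\psi$. After $t_0+\tau$, the delayed value of $z$ therefore differs from its current value by at most $C\tau(Z+1)\psi$. Thus
$$|\dot z+kz|\le\big((\eta+C\tau)Z+C\big)\psi .$$
Variation of constants, with $\psi(s)\le e^{\kappa(t-s)}\psi(t)$ for $s\le t$, yields
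$$Z\le\max\Big\{C,\ \frac{(\eta+C\tau)Z+C}{k-\kappa}\Big\}.$$
Choose $\tau_0$ with $\eta+C\tau_0<k-\kappa$. Then $Z\le C$, and (2) and (3) bound $\mu_i$.

(ii) By (i) and induction, an agent $m$ steps from $Q$ has its input and its followed edge bounded by $C^m\psi$. Sum along the paths to $Q$. Taking the maximum over $[t-\tau,t]$ costs a factor $e^{\kappa\tau}$. ∎

## 3. Signalling along the Edges of a Digraph

Lemma 1 shows that a spanning tree needs no more gain than a single edge. To find a tree, the agents must pass information using only the inputs (3).

In this section $k>2\eta$ and $N\le M$. Time is counted from the start of a period of the protocol, and $\bar\omega$ is the supremum of $\omega$ over that period. The period begins with all agents idle for time $\tau$.

A *slot* lasts $\delta+\tau$. During its first $\delta$ time units at most one agent *probes*: it follows the neighbor whose measured edge was longest at the start of the slot. Ties go to the first port, and an agent without neighbors stays idle. All other inputs in the slot are zero. Let
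$$r_g=\max_{l\in N_g}|z_{gl}|,\qquad \theta=k\delta/2,$$
with $r_g=0$ if $N_g$ is empty.

**Lemma 2.** One can fix $\delta>0$ with $\theta\le\frac12$, and put $\tau=\min\{\tau_0,\delta^2\}$, so that the following holds. Consider a slot preceded by idle time $\tau$, in which agent $l$ is idle. For $g\ne l$, let $z,z^+$ be the values of $z_{lg}$ at the start and end of the slot. Let $\rho$ be the initial value of $r_g$ if $g$ probes, and $\rho=0$ otherwise. Then
$$|z^+-z|\le\tfrac14\max\{|z|,\rho\}+C\bar\omega,\qquad |z^+|\ge\tfrac32(\theta\rho-|z|)-C\bar\omega. \tag{5}$$
If $g\in N_l$, let $y,y^+$ be the corresponding measurements, and define the *excess* $\chi=|y^+-y|-\theta|y|$. Then
$$|y-z|\le\tfrac1{10}|z|+C\bar\omega,\quad\text{and likewise for }y^+,z^+, \tag{6}$$
$$\chi\le C(\rho+\bar\omega), \tag{7}$$
$$\rho\ge|z|\ \Longrightarrow\ \rho\le C\big(\max\{\chi,0\}+\bar\omega\big). \tag{8}$$

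*Proof.* In this proof the $O$-constants are independent of $\delta\le1$. Two idle agents satisfy $|\dot z_{lg}|\le\eta|z_{lg}|+2\bar\omega$. Since $\tau\le\delta^2$, every measurement at a slot boundary satisfies
$$y=z+O(\delta^2|z|+\bar\omega).$$

If $g$ probes toward $g'$, let $\zeta$ be the initial value of $z_{gg'}$. Otherwise let $\zeta=0$. The choice of $g'$ gives $|\zeta|=\rho+O(\delta^2\rho+\bar\omega)$. By Gronwall's inequality, $\mu_g=-k\zeta+O(\delta\rho+\bar\omega)$ during the probe. Integrating the equation for $z_{lg}$ gives
$$|z^+-z-k\delta\zeta|\le\eta\delta|z|+O\big(\delta^2(|z|+\rho)+\bar\omega\big).$$
For small $\delta$, these estimates give (5) and (6). Up to an error $O(\delta^2(|z|+\rho)+\bar\omega)$, they also give
$$k\delta\rho-(k/2+\eta)\delta|z|\ \le\ \chi\ \le\ k\delta\rho-(k/2-\eta)\delta|z| .$$
Since $k/2-\eta>0$, both (7) and (8) follow for small $\delta$. ∎

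By (8), a probe is visible if the probing agent has an edge as long as the observer's edge to it, and that length is large compared with the perturbations. To create this situation, we move disagreement through the graph.

**Definition 2 (Scan).** A scan consists of $2M+1$ sweeps of $2M$ slots. Each agent is either *signalling* or not throughout the scan. In every sweep, the *turn* of agent $g$ is slot $2g$ if it is signalling, and slot $2g-1$ otherwise. One label is designated as the *caller*. Every other agent probes in each of its turns. The caller may probe only in its own turns.

Let $\rho_g$ be the largest value of $r_g$ at the start of a turn of $g$ in the first $2M$ sweeps.

**Lemma 3.** There is $\Gamma=\exp(O(M^2))$ such that the following bounds hold at the start of any scan with caller $i$.

(i) $D_i\le\Gamma(\rho_i+\bar\omega)$.

(ii) If the caller stays idle throughout, and some path from $j$ to $h$ avoids $i$, then $|z_{jh}|\le\Gamma(\rho_j+\bar\omega)$.

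*Proof.* Suppose that $r_g+\bar\omega\le\beta$ at the starts of two consecutive turns of $g$, and let $l\in N_g$. The $2M$ slots between these instants begin with the turn of $g$ and contain exactly one turn of $l$. By (5), $|z_{gl}|\le C\beta$ after the turn of $g$. In a slot where neither agent probes, $|z_{gl}|+\bar\omega$ changes by at most a constant factor in either direction.

Work forward from the first turn of $g$, and backward from the second, as far as the turn of $l$. This gives $|z_{gl}|\le C^M\beta$ at every slot boundary between them. If $l$ is not the caller, the second inequality in (5) then gives $r_l+\bar\omega\le C^M\beta$ at the turn of $l$.

Now take a simple path $g_0,\dots,g_m$ on which the caller is not an inner node. By induction, for $a<m$,
$$r_{g_a}+\bar\omega\le C^{aM}(\rho_{g_0}+\bar\omega)$$
at the turns of $g_a$ in sweeps $a+1,\dots,2M-a$. At the end of sweep $M$, every edge of the path is therefore at most $C^{M^2}(\rho_{g_0}+\bar\omega)$.

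Let $W$ be the set of nodes reached by such paths, with $g_0=i$ in (i) and $g_0=j$ in (ii). Let $d$ be the current diameter of their states. We have shown that $d\le2MC^{M^2}(\rho_{g_0}+\bar\omega)$ at the end of sweep $M$.

In both cases $W$ contains all neighbors of each member that probes. By (5), one slot changes $d$ by at most $d/4+C\bar\omega$. Going back to the start of the scan thus costs another factor $C^{M^2}$. This proves (ii). In (i) we have $W=\mathcal A_i$, and $D_i\le C(d+\bar\omega)$ because the agents were idle for the preceding time $\tau$. ∎

**Definition 3 (Call and round).** A *call* is indexed by $(i,a,h,b)\in\{1,\dots,M\}^4$. Its caller is $i$. Let $j$ be the neighbor on port $a$ of $i$. The call has four parts.

1. A scan, in which the caller probes in its turn exactly when $|y_{ij}|\le\frac\theta2\max_l|y_{il}|$ at the start of that turn.
2. Agent $h$ alone follows its port $b$ for time $T$. All agents then idle for time $\tau$.
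3. Agent $i$ alone follows $j$ for time $T$. All agents then idle for time $\tau$.
4. A scan, in which the caller stays idle.

An instruction that names a missing agent or port means idling. Let $R$ be the longest edge measured by the caller at the starts of its turns in the first $2M$ sweeps of part 1. A *detection* is a slot of either scan in which the caller is idle and the excess on port $a$ exceeds $\varepsilon R$. The caller *receives a signal* on port $a$ if there is a detection in an even-numbered slot. It decides this at the end of the call.

A *round* consists of all $M^4$ calls in a fixed order. The set of signalling agents is constant during a round.

We now choose the parameters. Let $\Delta$ be the value of $D_i$ at the start of a call. By Lemma 3, (4) and (6), we may enlarge $\Gamma=\exp(O(M^2))$ so that, throughout part 1,
$$\Delta\le\Gamma(R+\bar\omega),\qquad \max\{R,D_i(t)\}\le\Gamma(\Delta+\bar\omega). \tag{9}$$
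We also require $\Gamma\ge100\,C^{2M(2M+1)}$, where $C\ge1$ bounds the finitely many constants in the next proof. None of them depends on $M,T$ or $\varepsilon$.

Since $\kappa>\eta$, Lemma 1(i) lets us choose $T=O(M^2)$ with the following property. Put $\Lambda=e^{\eta(T+\tau)}$. Over part 2 or part 3,
$$|z^+|\le\frac{|z|}{\Lambda\Gamma^5}+C\bar\omega\ \text{ on the followed edge},\qquad |z^+|\ge\frac{|z|}{\Lambda}-C\bar\omega\ \text{ between idle agents}. \tag{10}$$
The second bound is Gronwall's inequality in reverse time. Let $T_c=O(M^2)$ be the length of a call, and set
$$\varepsilon=\Lambda^{-2}\Gamma^{-9},\qquad\Theta_0=\Lambda^2\Gamma^{11},\qquad\Theta=2\Theta_0e^{\sigma T_c}=\exp(O(M^2)).$$
Finally, define $U_i(t)=e^{-\sigma t}(D_i(t)+\bar\omega)$. By (4), each $U_i$ is nonincreasing.

**Lemma 4.** Let $j$ be the neighbor on port $a$ of agent $i$.

(i) Suppose that a call $(i,a,h,b)$ starts at time $t$ with $U_i(t)>\Theta\bar\omega$. Then every detection occurs in a turn of $j$. If there is a detection, then $U_j(t)\ge U_i(t)/\Theta$.

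(ii) Suppose that $i$ and $j$ are in the same strongly connected component, and that $U_i>\Theta\bar\omega$ throughout a round. Then $i$ receives a signal on port $a$ in that round if and only if $j$ is signalling.

*Proof.* The hypothesis gives $\Delta>\Theta_0\bar\omega$, and in particular $\Delta>0$. By (9),
$$\Delta/(2\Gamma)\le R\le2\Gamma\Delta .$$

*Step 1: detections are correct.* In a detection, (7) gives
$$C(\rho+\bar\omega)>\varepsilon R\ge\Gamma\Delta/(2\Theta_0).$$
Hence $\rho\ge\Delta/\Theta_0>0$, so $j$ probes in that slot. At its start $t'\le t+T_c$ we have $D_j(t')\ge\Delta/\Theta_0$. Therefore
$$U_j(t)\ge U_j(t')\ge U_i(t)/\Theta .$$
This proves (i).

For (ii), it now suffices to find one detection. Take a shortest path from $j$ to $i$. Let $h$ be its last node before $i$, and let $b$ be the port of $h$ that leads to $i$. Suppose that the call $(i,a,h,b)$ has no detection. Write $Z=|z_{ij}|$ and
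$$\phi=\varepsilon R+\bar\omega\le3\Lambda^{-2}\Gamma^{-8}\Delta. \tag{11}$$

*Step 2: the first scan separates $i$ from $j$.* In a slot where $i$ is idle, $|y^+-y|\le\frac12|y|+\phi$. By (6), $Z+\phi$ changes by at most a constant factor in either direction.

In a turn of $i$, the initial value of $r_i$ satisfies
$$Z+\phi\le r_i+\phi\le C(Z^++\phi). \tag{12}$$
Indeed, if $i$ does not probe, its rule gives $r_i\le C(Z+\bar\omega)$, and the preceding observation applies. If it probes, (6) gives $Z\le\frac23\theta r_i+C\bar\omega$. Then (5) gives $Z^+\ge\frac12\theta r_i-C\bar\omega$.

Start from the turn at which $r_i=\rho_i$ and iterate these bounds. By Lemma 3(i), $Z+\phi\ge(\rho_i+\bar\omega)/\Gamma\ge\Delta/\Gamma^2$ at all later slot boundaries of the scan. Thus, at every slot boundary of the last sweep,
$$Z\ge\Delta/(2\Gamma^2). \tag{13}$$
If $h=j$, then $r_j\ge Z$ at the last turn of $j$. Now (8) gives $Z\le C\phi$, contradicting (11) and (13). Hence $h\ne j$.

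*Step 3: agent $h$ moves to $i$, and $i$ moves to $j$.* After part 1 we have $|z_{hi}|\le2\Gamma\Delta$. Let $Z'$ be the value of $Z$ after part 2. At that time, (10) and (13) give
$$Z'\ge\frac{\Delta}{4\Lambda\Gamma^2},\qquad |z_{hi}|\le\frac{3\Delta}{\Lambda\Gamma^4}\le\frac{Z'}2. \tag{14}$$
So $|z_{hj}|\ge Z'/2$. After part 3, the new value $Z''$ and the distance $|z_{hj}|$ satisfy
$$Z''\le\frac{Z'}{\Lambda\Gamma^5}+C\bar\omega,\qquad |z_{hj}|\ge\frac{Z'}{2\Lambda}-C\bar\omega. \tag{15}$$

*Step 4: the second scan must produce a detection.* The caller is idle, so $Z+\phi\le\Gamma(Z''+\phi)$ at every slot boundary. By (8), $r_j\le Z+C\phi$ at each turn of $j$. The path from $j$ to $h$ avoids $i$, so Lemma 3(ii) gives $|z_{hj}|\le\Gamma^3(Z''+\phi)$ at the start of this scan.

Together with (15), this yields
$$\frac{Z'}{2\Lambda}\le\frac{Z'}{4\Lambda}+\Gamma^4\phi .$$
By (14) and (11), $\Delta\le16\Lambda^2\Gamma^6\phi\le48\Gamma^{-2}\Delta$. This is impossible. ∎

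## 4. Robust Consensus of Nonlinear Multi-agent Systems with a Fixed Gain

### 4.1 Finding a Spanning Tree

Lemma 4 does not guarantee reception between different components. A leader, for example, never moves and cannot signal. The following procedure uses silence on a port as evidence that the port leaves the component.

In the *search stage*, each agent first clears its memory, including a *pointer* to one of its ports. After the initial idle time there are $M+1$ *waves*, each of $M$ rounds.

- For $\ell\le M$, agent $\ell$ initiates wave $\ell$ if it was not marked in an earlier wave. Its pointer stays empty.
- Wave $M+1$ is initiated by every agent with a port on which it has received no signal so far. It points to the first such port.
- An initiator is *marked* in round $0$.
- An agent not yet marked in the current wave becomes marked in round $s$ if it receives a signal in that round. It points to the first port on which this happened, replacing any earlier pointer.
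- An agent marked in round $s<M$ signals in round $s+1$. There are no other signals.

This stage has length $T_1=O(M^8)$. For the analysis, define
$$Q=\{i:\ U_i(T_1)\le\Theta^{M+1}\bar\omega\}.$$
Since $\mathcal A_j\subseteq\mathcal A_i$ for $j\in N_i$, the set $Q$ contains the neighbors of its members. It is therefore a union of components, and it contains the root component unless it is empty.

**Lemma 5.** Let $\mathcal G$ be quasi-strongly connected. If $Q\ne\emptyset$, the final pointers lead from every agent into $Q$. If $Q=\emptyset$, they form a spanning tree whose root has an empty pointer.

*Proof.* *Step 1: signals can be traced back.* Suppose that $i\notin Q$ receives a signal from $j_1$ in round $s$ of a wave. By Lemma 4(i), $j_1$ is signalling, and $U_{j_1}>\Theta^M\bar\omega$ at the start of that call. The same bound holds at all earlier times.

If $s>1$, then $j_1$ received a signal from some $j_2$ in round $s-1$, and Lemma 4(i) applies again. Since $s\le M$, we obtain a walk $i,j_1,\dots,j_s$ that ends at an initiator. The agents $j_1,\dots,j_s$ are marked and distinct, because they signal in different rounds.

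Consequently, if $i\notin Q$ is marked in round $s$, the wave has marked at least $s+1$ agents. Thus $s\le N-1<M$, and $i$ does signal in the next round.

*Step 2: waves fill components.* Let $S$ be a component disjoint from $Q$. By Step 1 and Lemma 4(ii), a wave that marks one member of $S$ marks all of them.

Each $j\in S$ is marked by wave $j$ at the latest. So every edge inside $S$ carries a received signal during the first $M$ waves. An initiator of wave $M+1$ in $S$ therefore points out of $S$.

*Step 3: the last wave determines the pointers.* Let $\ell$ be the last wave that marks $S$. Along pointers inside $S$, the marking round strictly decreases. A pointer path thus leaves $S$, unless $\ell\le M$ and the path ends at the initiator $\ell\in S$.

Consider this exception. Agent $\ell$ was not marked earlier, so by Step 2 no earlier wave marked $S$. Hence members of $S$ received signals only in wave $\ell$. By Step 1, each sender of these signals has a path to $\ell$. Being also a neighbor of a member of $S$, it belongs to $S$.

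Any edge leaving $S$ would therefore have been silent, and its owner would have initiated wave $M+1$. That did not happen. So $S$ is the root component, $Q$ is empty, and all pointer paths in $S$ end at $\ell$.

A path cannot return to a component that it has left. This proves the lemma. ∎

### 4.2 Main Results

#### 4.2.1 Digraphs of Bounded Size

**Theorem 1.** Let $k>2\eta$ and $0<\lambda<k-\eta$. There are $\tau,c>0$, depending only on $\eta,k,\lambda$, with the following property. For each $M\ge2$ there is a deterministic periodic fixed-gain protocol such that
$$D(t)\le e^{cM^8}\Big(e^{-\lambda(t-t_0)}D(t_0)+\sup_{t_0\le s\le t}e^{-\lambda(t-s)}\omega(s)\Big),\qquad t\ge t_0\ge0. \tag{16}$$
This holds in every dimension, on every quasi-strongly connected digraph with $N\le M$, for every $f$ satisfying Assumption 1 and all delays in $[0,\tau]$. The memories of the agents at time $t_0$ may be arbitrary.

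*Proof.* A period consists of the search stage followed by a stage of length $T_2$. In the second stage each agent follows its pointer, or idles if the pointer is empty. Put $P=T_1+T_2$ and $\omega'=e^{\sigma P}\Theta^{M+1}\bar\omega$.

For $i\in Q$, monotonicity of $U_i$ gives $D_i+\bar\omega\le\omega'$ on $[T_1,P]$. Hence $|\mu_i|\le k\omega'$. Any two members of $Q$ are within $2\omega'$ of each other, since all sets $\mathcal A_i$ share a node.

By Lemma 5 we may apply Lemma 1(ii) to $Q$, or to the idle root if $Q$ is empty. Use the envelope $D(T_1)e^{-\kappa(t-T_1)}+(k+2)\omega'$. With (4), we obtain
$$D(P)\le C^M\Big(e^{\sigma T_1-\kappa T_2}\big(D(0)+\bar\omega\big)+(k+2)\omega'\Big).$$
Since $\kappa>\lambda$, we can choose $T_2=O(M^8)$ so that
$$D(P)\le\tfrac12e^{-\lambda P}D(0)+e^{cM^8}\bar\omega. \tag{17}$$
Memories are cleared at the start of each period, so (17) holds for every complete period in $[t_0,t]$. Iterate it, and use (4) on the incomplete periods at the two ends. This gives (16) after enlarging $c$. ∎

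**Corollary 1.** In the setting of Theorem 1, suppose that the graph switches among quasi-strongly connected digraphs on the same agents. There is $c'=c'(\eta,k,\lambda)$ such that, for dwell times at least $c'M^8$, estimate (16) holds with $\lambda/2$ in place of $\lambda$ and a larger $c$.

*Proof.* Take an integer $m\ge2+2\sigma/\lambda$ and a dwell time of at least $(m+1)P$. Among $m$ consecutive periods, at most one is affected by a switch. Use (4) for that period and (17) for the others. The initial value is multiplied by at most
$$e^{\sigma P}\big(\tfrac12e^{-\lambda P}\big)^{m-1}\le\tfrac12e^{-\lambda mP/2},$$
and the perturbation by at most $\exp(O(M^8))$. Iterate as before. ∎

#### 4.2.2 Digraphs of Unknown Size

**Theorem 2.** Let $k>\eta$ and $0<\lambda<k-\eta$. There are $\tau,c>0$, depending only on $\eta,k,\lambda$, with the following property. For each $\xi\ge0$ there is one deterministic fixed-gain protocol such that, whenever $\omega\le\alpha\xi$ for some $\alpha\ge1$,
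$$D(t)\le C_N\,\alpha^{80}\Big((1+\xi)\big(1+D(0)\big)^{20}e^{-\lambda t}+\xi\Big). \tag{18}$$
This holds in every dimension, on every fixed quasi-strongly connected digraph of any size $N$, for every $f$ satisfying Assumption 1 and all delays in $[0,\tau]$. One may take
$$C_N=\exp(cN^8)\ \text{ if }k>2\eta,\qquad C_N=\exp(cN^{N+1})\ \text{ if }\eta<k\le2\eta .$$

In particular, $\omega\le\xi$ implies $\limsup_{t\to\infty}D(t)\le C_N\xi$ from every initial state. The protocol knows neither $N$ nor $\alpha$.

*Proof.* *Step 1: lists of protocols.* Call a protocol *$G$-good* for a digraph if it has the following property. For every $\psi(t)=ae^{-\lambda t}$, $a>0$, the bounds $D(t_0)\le\psi(t_0)$ and $\omega\le\psi$ on $[t_0,t_1]$ imply $D\le G\psi$ there.

For each $M\ge2$ we form a list of $L_M$ protocols. For every quasi-strongly connected digraph with $N\le M$, at least one of them is $G_M$-good.

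- If $k>2\eta$, use the protocol of Theorem 1. Then $L_M=1$ and $G_M=2e^{cM^8}$.
- Otherwise, take $\tau=\tau_0$ and list all maps $p:\{1,\dots,M\}\to\{0,\dots,M-1\}$. Agent $i$ permanently follows port $p(i)$, or idles if there is no such port. One map gives a spanning tree, so Lemma 1(ii) allows $L_M=M^M$ and $G_M=C^M$.

Put $K_M=1+\lceil\log_2((k+2)G_M+1)\rceil$.

*Step 2: the supervisor.* Agent $i$ keeps the nondecreasing counter
$$q_i(t)=\Big\lfloor\log_2\max\Big\{1,\ \sup_{0\le s\le t}\max_{j\in N_i}e^{\lambda s}|y_{ij}(s)|\Big\}\Big\rfloor .$$
Let $\nu(t)=\log_2(1+\xi e^{\lambda t})$. We use a Whitney decomposition of the levels above $\nu(t)$. A dyadic interval $[a,a+2^s)$, with $s\ge1$ and $a$ a multiple of $2^s$, is *admissible* if $a-\nu(t)>2^s$. The maximal admissible intervals are called *bands*.

Bands are disjoint. Since the dyadic parent of a band is not admissible,
$$2^s<a-\nu(t)\le3\cdot2^s. \tag{19}$$
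A band persists until $a-\nu(t)=2^s$. At that time its two halves become bands, provided $s\ge2$.

In a band of length $2^s$, take the largest $M$ with $L_MK_M\le2^{s-1}$, if there is one. Divide its lowest $L_MK_M$ levels into blocks of length $K_M$, one for each protocol of the $M$-th list.

An agent runs the protocol of the block containing its counter, and idles if there is no such block. Whenever its block changes, it starts the new protocol on the common clock, as if all its earlier measurements had been zero. By (4), bounded time intervals contain only finitely many changes. Hence this is a fixed-gain protocol.

*Step 3: a good block cannot be crossed.* Say that the network is *below level $m$* at time $t$ if every $q_i(t)<m$ and $D(t)\le2^me^{-\lambda t}$. Let $s_*$ be the least integer with
$$2^{s_*}\ge\max\{2L_NK_N,\ \log_2\alpha\}.$$
Consider a band $[a,a+2^s)$ with $s\ge s_*$ that persists on $[t_1,t_2)$. We claim that a network below $a$ at time $t_1$ stays below $a+2^{s-1}$ up to and including $t_2$.

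The list in this band has $M\ge N$. So some block $[b,b+K_M)$ in its lower half carries a good protocol. Put $\psi=2^be^{-\lambda t}$. Since $b\ge\nu+2^s$, we have $\omega\le\alpha\xi\le\psi$ up to $t_2$.

Consider the trajectory before any counter reaches $b+K_M$. While $q_i<b$, agent $i$ has $|y_{ij}|\le\psi$ and $|\mu_i|\le k\psi$. Regard it during this time as running the good protocol with measurement errors $v_{ij}-y_{ij}$ and disturbance $w_i+\mu_i$. That protocol then sees zero measurements and produces zero input. When the counter enters the block, the actual initialization agrees with this fictitious history.

The whole trajectory is therefore a trajectory of the good protocol, with perturbations at most $(k+2)\psi$. It follows that
$$D\le(k+2)G_M\psi,\qquad |y_{ij}|\le D+\omega\le2^{K_M-1}\psi .$$
Since $D$ is continuous, these bounds would still hold at the first instant at which a counter reached $b+K_M$. They force every counter to be at most $b+K_M-1$, so there is no such instant up to $t_2$. The claim follows.

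*Step 4: descent through the bands.* Suppose that at time $t_1$ the network is below $\nu(t_1)+H$, where $H\ge2^{s_*+1}$. Take an integer $q$ with $4H\le q-\nu(t_1)<4H+1$. It lies in a band $[B-2^s,B)$. By (19),
$$2^s>H,\qquad B-2^s>\nu(t_1)+H,\qquad B<\nu(t_1)+20H .$$

Step 3 applies to this band. When the band splits, the network is below its upper half, and Step 3 applies to that half. Continue down to the band of length $2^{s_*}$. The network thus stays below $B$ until $B-\nu(t)=2^{s_*+1}$.

At that time we repeat the argument with $H=2^{s_*+1}$. Each repetition increases $\nu$ by at least $2^{s_*+1}$, so the repetitions cover all time. If $\xi=0$, the first band persists forever.

At time zero we may take $H=2^{s_*+1}+\log_2(1+D(0))$, because $|y_{ij}(0)|\le D(0)+\alpha\xi$. Put $J=2^{40\cdot2^{s_*}}$. During the first descent,
$$D(t)\le J(1+\xi)\big(1+D(0)\big)^{20}e^{-\lambda t}.$$
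During all later descents, $D(t)\le J(e^{-\lambda t}+\xi)$. Finally, $2^{s_*}\le4L_NK_N+2\log_2\alpha$, so $J\le2^{160L_NK_N}\alpha^{80}$. The values in Step 1 give (18). ∎

**Remark 1.** The schedules depend on $M$ or on the counters, but the gain is always $k$. Lemmas 1 and 2 impose their conditions on $\tau$ one edge at a time. This is why the delay margin does not shrink as the network grows.

## 5. Examples

The two examples are analytic and have no disturbances, measurement errors or delays.

### 5.1 Case 1: A Directed Ring

**Proposition 1.** Let $n\ge2$ and let $k>0$ be arbitrary. Suppose that agent $i$, whenever it has a single neighbor $j$, uses $\mu_i=g_i(z_{ij})$. Suppose that $g_1,g_2,\dots$ are $k$-Lipschitz and vanish at zero. Then consensus fails for some quasi-strongly connected digraph, some $f$ satisfying Assumption 1 and some initial state.

*Proof.* Identify a plane in $\mathbb R^n$ with $\mathbb C$. Choose $L\ge3$ such that $\zeta=e^{2\pi\mathrm i/L}$ satisfies $k|1-\zeta|\le\eta/2$. Put $p_m=\zeta^m$ and $d_m=p_m-p_{m+1}=(1-\zeta)p_m$.

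The tuples $(g_i(d_1),\dots,g_i(d_L))$ form a bounded sequence. So there are distinct labels $i_1,\dots,i_L$ whose laws differ pairwise by at most $\frac\eta2|1-\zeta|$ at every $d_m$. Join these agents in a directed ring, with $i_m$ measuring $i_{m+1}$. Let every other agent up to the largest of these labels measure $i_1$.

Define $f(p_m)=-g_{i_m}(d_m)$. For $m\ne m'$,
$$|f(p_m)-f(p_{m'})|\le k|1-\zeta|\,|p_m-p_{m'}|+\tfrac\eta2|1-\zeta|\le\eta|p_m-p_{m'}| .$$
By Kirszbraun's theorem [19], a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. With this extension, the ring remains at the distinct points $x_{i_m}=p_m$. ∎

### 5.2 Case 2: A Directed Path

**Proposition 2.** Let $n=1$, $f(t,x)=\eta x$, $\mu_1=0$ and $\mu_i=-a_i(t)(x_i-x_{i-1})$ for $i\ge2$. The measurable weights $a_i(t)\in[0,k]$ may be chosen with full knowledge of the network. If $x_1(0)=0$ and all other initial states equal $1$, then
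$$x_2(t)-x_1(t)\ge e^{-(k-\eta)t},\qquad \sup_{t\ge0}\big(x_N(t)-x_1(t)\big)\ge\tfrac12\exp\Big(\frac{\eta(N-1)}{2k}\Big).$$

*Proof.* Put $u_i=e^{-\eta t}x_i$. Then $u_1=0$ and $\dot u_i=-a_i(u_i-u_{i-1})$, which gives the first bound.

The differences $u_i-u_{i-1}$ obey a linear system with nonnegative off-diagonal entries. They stay nonnegative, so $0\le u_2\le\dots\le u_N\le1$. Hence $\frac{d}{dt}\sum_iu_i\ge-ku_N\ge-k$, and
$$(N-1)u_N(t)\ge N-1-kt.$$
Take $t=(N-1)/(2k)$. ∎

The first bound shows that $k>\eta$ is necessary in Theorem 2, and that no decay rate above $k-\eta$ is possible. The second shows that the constant in (16) must be at least exponential in $M$.

## 6. Conclusions

For labeled Lipschitz agents with a common clock, the threshold gain for robust consensus on all quasi-strongly connected digraphs is $\eta$, the same as for one follower and one leader. For $k>2\eta$ and a known size bound, exponential ISS is attainable with a constant whose logarithm is polynomial in that bound. Both results allow delays up to a margin independent of the network.

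These are results on what is achievable, and the schedules are too long to be practical as they stand. The exponent in Theorem 1 is $M^8$, while the lower bound is linear in $M$. For $\eta<k\le2\eta$ we have only a doubly exponential constant. Without a size bound, the ultimate error is controlled by the design value $\xi$ and need not vanish with the actual disturbance. Closing these gaps, and removing the labels or the clock, remain open.

## References

1. D. Zelazo, M. Mesbahi. Edge agreement: graph-theoretic performance bounds and passivity analysis. *IEEE Trans. Automatic Control* 56 (2011), 544–555.
2. D. Mukherjee, D. Zelazo. Consensus over weighted directed graphs: a robustness perspective. arXiv:1609.00283.
3. Z. Zeng, X. Wang, Z. Zheng. Convergence analysis using the edge Laplacian: robust consensus of nonlinear multi-agent systems via ISS method. arXiv:1502.06732.
4. W. Yu, G. Chen, M. Cao, J. Kurths. Second-order consensus for multiagent systems with directed topologies and nonlinear dynamics. *IEEE Trans. Systems, Man, and Cybernetics B* 40 (2010), 881–891.
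5. Z. Li, X. Liu, M. Fu, L. Xie. Global $H_\infty$ consensus of multi-agent systems with Lipschitz non-linear dynamics. *IET Control Theory & Applications* 6 (2012), 2041–2048.
6. A. Ardelean, G. Casadei, P. Frasca. Scalable practical synchronization of heterogeneous linear systems. arXiv:2611.12423.
7. L. M. Pecora, T. L. Carroll. Master stability functions for synchronized coupled systems. *Physical Review Letters* 80 (1998), 2109–2112.
8. E. Tegling, B. Bamieh, H. Sandberg. Scale fragilities in localized consensus dynamics. *Automatica* 153 (2023).
9. Z. Li, W. Ren, X. Liu, M. Fu. Consensus of multi-agent systems with general linear and Lipschitz nonlinear dynamics using distributed adaptive protocols. arXiv:1109.3799.
10. Z. Li, G. Wen, Z. Duan, W. Ren. Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs. *IEEE Trans. Automatic Control* 60 (2015), 1152–1157.
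11. A. A. Stoorvogel, A. Saberi, D. Nojavanzadeh. Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523.
12. J. G. Lee, T. Berger, S. Trenn, H. Shim. Edge-wise funnel output synchronization of heterogeneous agents with relative degree one. arXiv:2110.05330.
13. D. Yue, S. Baldi, J. Cao, Q. Li, B. De Schutter. A directed spanning tree adaptive control framework for time-varying formations. arXiv:2005.01349.
14. B. D. O. Anderson, J. B. Moore. Time-varying feedback laws for decentralized control. *IEEE Trans. Automatic Control* 26 (1981), 1133–1139.
15. Y. Dieudonné, S. Dolev, F. Petit, M. Segal. Deaf, dumb, and chatting asynchronous robots. *Proc. OPODIS*, 2009.
16. A. Cornejo, F. Kuhn. Deploying wireless networks with beeps. *Proc. DISC*, 2010.
17. B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters* 6 (1985), 87–91.
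18. M. Fu, B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Trans. Automatic Control* 31 (1986), 1097–1103.
19. M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* 22 (1934), 77–108.
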